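\documentclass[11pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bd}{\bm{d}}
\newcommand{\bmu}{\bm{\mu}}

\begin{document}

\title{On the convergence of the conditional mean iteration for multivariate truncated normal distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mean of a truncated normal distribution can be approximated by repeatedly replacing each coordinate with its conditional mean. Koutroumbas, Themelis and Rontogiannis proved that this scheme converges geometrically to a unique fixed point when the inverse covariance matrix is diagonally dominant. In this paper, a short proof of their theorem is given, with the same rate. It uses no formula for the truncated mean, no derivative and no estimate of the error function, and it treats left, right and two-sided truncation at once. A second short argument shows that the dominance hypothesis can be dropped.
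\end{abstract}

\section{Introduction}

Many computations in Bayesian statistics require the mean of a normal distribution ${\cal N}(\bmu,\Sigma)$ restricted to a box. Some methods express this mean through multivariate normal integrals (e.g.\ \cite{Tall61}), while others estimate it by Gibbs sampling (e.g.\ \cite{Robe95}). Koutroumbas, Themelis and Rontogiannis \cite{KTR} proposed a fast deterministic approximation, in which every draw of the Gibbs sampler is replaced by its expectation. Their main result \cite[Theorem 1]{KTR} is that the iteration converges geometrically to a unique fixed point if $\Sigma^{-1}$ is diagonally dominant. Most of their proof is spent on bounding the derivative of a quotient that involves the error function and on transferring this bound to the iteration.

The same scheme appears in probit regression \cite[Algorithm 2]{FDZ}, as an instance of coordinate ascent variational inference. General analyses of that algorithm fall into two groups. Those of the first assume weak interaction between the coordinates (\cite{BPY}, \cite{CCP}). The closest one is \cite{CCP}, which obtains contraction towards a given fixed point from transportation-information inequalities. Those of the second assume log-concavity. Here \cite{AL} treats sequential updating by optimal transport, but for densities that are positive everywhere, which excludes truncation.

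The present paper keeps the contraction framework of \cite{KTR} and replaces all of its analytic work by two textbook observations: a mean goes up when the density is multiplied by an increasing exponential, and also when the truncation interval is moved to the right. The inequality that they yield also makes the scheme a descent method for a convex function, so that it converges geometrically for {\em every} positive definite $\Sigma$. Convergence without dominance was observed in the second and third experiments of \cite{KTR}, but was not proved there.

Sections \ref{prelim} and \ref{model} fix the notation and describe the scheme. Section \ref{conv} contains the whole proof of the theorem of \cite{KTR}, and Section \ref{nodom} removes its hypothesis. Section \ref{assess} compares the arguments with earlier ones and credits their sources. Conclusions are drawn in Section \ref{concl}.

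\section{Preliminaries and previous work}
\label{prelim}

Let $\bmu\in\R^n$, let $\Sigma$ be symmetric positive definite and put $Q=(q_{ij})=\Sigma^{-1}$. Completing the square in $x_i$ in $(\bx-\bmu)^TQ(\bx-\bmu)$ shows that, under ${\cal N}(\bmu,\Sigma)$, the $i$-th coordinate given the others is normal, with mean and variance
\begin{equation}
\label{cond}
\mu_i^*(\bx)=\mu_i-\sum_{j\neq i}\frac{q_{ij}}{q_{ii}}(x_j-\mu_j),
\qquad \sigma_i^{*2}=\frac{1}{q_{ii}}.
\end{equation}
We truncate to the box $\prod_i[a_i,b_i]$, where $-\infty\leq a_i<b_i\leq+\infty$. The case studied in \cite{KTR} is that of exactly one finite endpoint for each $i$. We write ${\cal N}_{[a,b]}(u,\sigma^2)$ for ${\cal N}(u,\sigma^2)$ conditioned on $[a,b]$. The sampler of \cite{Robe95} visits the coordinates in order and redraws $x_i$ from ${\cal N}_{[a_i,b_i]}(\mu_i^*(\bx),\sigma_i^{*2})$.

\section{The iterative model}
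\label{model}

Let $m_i(u)$ be the mean of ${\cal N}_{[a_i,b_i]}(u,\sigma_i^{*2})$, and define\footnote{In \cite{KTR}, the same quantities are written out through Schur complements of $\Sigma$ and the function ${\rm erfc}$. The proofs below are valid for any positive values of the $\sigma_i^*$.}
\begin{equation}
\label{T}
T_i(\bx)=m_i(\mu_i^*(\bx)),\qquad T=(T_1,\ldots,T_n).
\end{equation}
A {\em sweep} replaces $x_i$ by $T_i(\bx)$ for $i=1,\ldots,n$ in turn. Its result $\bx'=S(\bx)$ thus satisfies
\begin{equation}
\label{S}
x_i'=T_i(x_1',\ldots,x_{i-1}',x_i,\ldots,x_n),\qquad i=1,\ldots,n.
\end{equation}
The scheme of \cite{KTR} is $\bx(t+1)=S(\bx(t))$, with $\bx(0)\in\R^n$ arbitrary. No step of a sweep moves a fixed point of $T$, so such a point is also fixed by $S$.

\section{Convergence issues}
\label{conv}

We show (a) that a truncated mean moves no faster than the untruncated one and (b) that the theorem follows from this. The only result quoted is Banach's fixed point theorem: if $T:\R^n\to\R^n$ satisfies $\|T(\bx)-T(\by)\|\leq\alpha\|\bx-\by\|$ for all $\bx,\by$, for some norm and some $\alpha<1$, then $T$ has exactly one fixed point.

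\medskip
\noindent{\em Proposition 1:} Let $\sigma>0$ and $-\infty\leq a<b\leq+\infty$. The mean $m(u)$ of ${\cal N}_{[a,b]}(u,\sigma^2)$ satisfies
\begin{equation}
\label{key}
m(u)<m(u+\delta)\leq m(u)+\delta,\qquad u\in\R,\ \delta>0.
\end{equation}

{\em Proof:} Let $p_u$ be the density of ${\cal N}_{[a,b]}(u,\sigma^2)$. On $[a,b]$, the function $\log(p_{u+\delta}(s)/p_u(s))$ is affine with slope $\delta/\sigma^2$, so it equals $\delta(s-c)/\sigma^2$ for some $c\in\R$. As both densities integrate to $1$,
$$
m(u+\delta)-m(u)=\int_a^b (s-c)\big(e^{\delta(s-c)/\sigma^2}-1\big)\,p_u(s)\,ds>0,
$$
because the two factors in parentheses have the same sign.

Now let $X\sim{\cal N}(u+\delta,\sigma^2)$. The mean of $X$ over a union of two adjacent intervals is a weighted average of its means over the two, so it lies between them. Hence
$$
E[X\,|\,a\leq X\leq b]\ \leq\ E[X\,|\,a\leq X\leq b+\delta]\ \leq\ E[X\,|\,a+\delta\leq X\leq b+\delta],
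$$
where moving an infinite endpoint changes nothing. The first term is $m(u+\delta)$. The last one is $m(u)+\delta$, since $X-\delta\sim{\cal N}(u,\sigma^2)$. \hfill Q.E.D.

\medskip
\noindent{\em Theorem 1 (\cite{KTR}):} Suppose that $Q=\Sigma^{-1}$ is diagonally dominant, that is,\footnote{The strict inequality is the one on which the proof in \cite{KTR} relies. If dominance is read as $\alpha\leq1$, the existence of a unique fixed point and the geometric convergence follow from Theorem 2.}
$$
\alpha=\max_i\sum_{j\neq i}\frac{|q_{ij}|}{q_{ii}}<1.
$$
Then $T$ has a unique fixed point $\bx^*$ and, for every $\bx(0)\in\R^n$ and $t\geq0$,
$$
\|\bx(t)-\bx^*\|_\infty\leq\alpha^t\,\|\bx(0)-\bx^*\|_\infty .
$$

{\em Proof:} By (\ref{key}) and (\ref{cond}),
\begin{equation}
\label{lip}
|T_i(\bx)-T_i(\by)|\leq|\mu_i^*(\bx)-\mu_i^*(\by)|\leq\alpha\|\bx-\by\|_\infty,
\end{equation}
so Banach's theorem gives the unique fixed point $\bx^*$. Run a sweep side by side on two vectors at $l_\infty$ distance $r$. By (\ref{lip}) and induction on $i$, the $i$-th step brings their $i$-th coordinates within $\alpha r$ of each other, and so keeps the vectors within distance $r$. Thus $\|S(\bx)-S(\by)\|_\infty\leq\alpha\|\bx-\by\|_\infty$. Take $\by=\bx^*=S(\bx^*)$ and iterate. \hfill Q.E.D.

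\section{Convergence without diagonal dominance}
\label{nodom}

This section uses Proposition 1, but neither Theorem 1 nor Banach's theorem. Write $Q=D+U+U^T$, with $D$ diagonal and $U$ strictly upper triangular. For positive definite $A$ let $\|\bx\|_A^2=\bx^TA\bx$, and put
$$
\kappa=\max_{\bd\neq\bm{0}}\frac{\|U\bd\|_\Sigma^2}{\|\bd\|_D^2},\qquad \gamma=\frac{\kappa}{1+\kappa}<1.
$$
By (\ref{key}), each $m_i$ is continuous and strictly increasing, so it has a continuous inverse on the open interval $J_i=m_i(\R)$. Both $T$ and $S$ take their values in $J=\prod_iJ_i$.

\medskip
\noindent{\em Proposition 2:} There is a function $F:J\to\R$ such that, for all $\bx\in\R^n$ and $\by\in J$, with $\bx'=S(\bx)$,
\begin{equation}
\label{energy}
F(\by)-F(\bx')\geq(\by-\bx')^TU(\bx'-\bx)+\tfrac12\|\by-\bx'\|_Q^2 .
\end{equation}

{\em Proof:} By (\ref{key}), $u-m_i(u)$ is nondecreasing in $u$. Hence $m_i^{-1}(s)-s$ is nondecreasing on $J_i$ and has a convex primitive $g_i$. Let
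$$
F(\by)=\tfrac12\|\by-\bmu\|_Q^2+\sum_iq_{ii}\,g_i(y_i).
$$
Using first (\ref{cond}) and then (\ref{T}) and (\ref{S}), we get
$$
\partial_iF(\bx')=q_{ii}\big(m_i^{-1}(x_i')-\mu_i^*(\bx')\big)=\sum_{j>i}q_{ij}(x_j'-x_j),
$$
that is, $\nabla F(\bx')=U(\bx'-\bx)$. To obtain (\ref{energy}), expand the quadratic part of $F$ around $\bx'$ and bound each $g_i$ from below by its tangent at $x_i'$. \hfill Q.E.D.

\medskip
\noindent{\em Theorem 2:} For every positive definite $\Sigma$, the mapping $T$ has a unique fixed point $\bx^*$ and, for every $\bx(0)\in\R^n$ and $t\geq1$,
$$
\|\bx(t)-\bx^*\|_Q^2\leq\kappa\,\gamma^{t-1}\,\|\bx(1)-\bx(0)\|_D^2 .
$$

{\em Proof:} Let $\bd=\bx'-\bx$. The minimum of the right hand side of (\ref{energy}) over $\by\in\R^n$ is $-\frac12\|U\bd\|_\Sigma^2\geq-\frac{\kappa}{2}\|\bd\|_D^2$. So $F$ is bounded below, and we add a constant to make $\inf_JF=0$. At $\by=\bx$, the same right hand side equals $-\bd^TU\bd+\frac12\bd^TQ\bd=\frac12\|\bd\|_D^2$. Therefore
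\begin{equation}
\label{two}
F(\bx')\leq\tfrac{\kappa}{2}\|\bd\|_D^2\quad(\bx\in\R^n),
\qquad
\tfrac12\|\bd\|_D^2\leq F(\bx)-F(\bx')\quad(\bx\in J).
\end{equation}
Together these give $F(\bx')\leq\gamma F(\bx)$ for $\bx\in J$. For $t\geq1$ we have $\bx(t)\in J$, and so
\begin{equation}
\label{decay}
\|\bx(t+1)-\bx(t)\|_D^2\leq2F(\bx(t))\leq\kappa\,\gamma^{t-1}\|\bx(1)-\bx(0)\|_D^2 .
\end{equation}
The step lengths are thus summable, and $\bx(t)$ has a limit $\bx^*$. Passing to the limit in (\ref{S}) gives $T(\bx^*)=\bx^*$.

If $\bz$ is any fixed point of $T$, then (\ref{energy}) with $\bx=\bx'=\bz$ reads $F(\by)-F(\bz)\geq\frac12\|\by-\bz\|_Q^2$. Thus $\bz$ is the only minimizer of $F$, which proves uniqueness. The same inequality gives $\|\bx(t)-\bx^*\|_Q^2\leq2F(\bx(t))$, and (\ref{decay}) completes the proof. \hfill Q.E.D.

\section{Assessment of the proofs}
\label{assess}

The plan of proving Theorem 1 by an $l_\infty$ contraction is that of \cite{KTR}, and the passage from $T$ to $S$ is the standard one, which \cite{KTR} quotes from \cite{Bert89}. The saving lies in the way (\ref{lip}) is reached. The other routes known to us are the following.
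\begin{itemize}
\item In \cite{KTR}, the truncated mean is expressed through $f(x)=e^{-x^2}/{\rm erfc}(-x)$, and the bounds $-\sqrt\pi\leq f'\leq0$ are proved in an appendix. This takes four cases, three quoted estimates of ${\rm erfc}$ and two discriminant computations. The mean value theorem is then applied separately to left and to right truncation, and block matrix inversion links the outcome to $\Sigma^{-1}$. None of these steps is needed above. For left truncation $m'=1+f'/\sqrt\pi$, with $f'$ evaluated at $(u-a)/(\sqrt2\sigma)$, so the bounds on $f'$ are themselves a consequence of Proposition 1.
\item Up to scaling, those bounds go back to Sampford \cite{Samp53}, so the inequality (\ref{key}) is not new. Their usual short derivation, for left truncation, establishes $\sigma^2m'={\rm Var}=\sigma^2-(m-u)(m-a)$. It needs a differentiation and a second moment computation, followed by the mean value theorem and a reflection for right truncation. Proposition 1 compares the two means directly, for any interval.
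\item The general contraction results of \cite{CCP} are stated in Wasserstein distance. To apply them, one must supply a fixed point, a Fisher information estimate and a transportation-information inequality for the truncated normal.
\end{itemize}
The first half of the proof of Proposition 1 is the classical monotone likelihood ratio argument (see \cite{Lehm55}), and the second half is the familiar monotonicity of a truncated mean in its endpoints. Our contribution to Theorem 1 is only to observe that these two facts suffice.

We have not found Theorem 2 in the literature, but its method is a known one. Energy arguments for linear Gauss--Seidel iterations go back at least to \cite{Reic49}. The inequalities (\ref{two}) are the ``cost-to-go'' and ``descent'' estimates of coordinate descent, see \cite{Li} for a quadratic plus a separable convex function and \cite{SunYe} for the role of the triangular part of $Q$. The representation of a Gaussian posterior mean as a penalized least squares solution, which underlies the choice of $g_i$, appears in \cite{Grib11}. Up to a constant, $F$ is the mean-field objective written in terms of the means, whose convexity is studied for regression models in \cite{Qiu}.

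\section{Conclusions}
\label{concl}

The convergence of the scheme of \cite{KTR} rests on one elementary fact: when the centre of a normal distribution is moved, its truncated mean moves in the same direction and no farther. Under diagonal dominance, this gives the theorem of \cite{KTR} and its rate in a few lines. The same fact gives geometric convergence for every positive definite covariance matrix and every box. These results concern convergence only, and do not bound the distance from the fixed point to the exact mean of the truncated distribution.

\begin{thebibliography}{99}

\bibitem{AL} M.~Arnese and D.~Lacker, ``Convergence of coordinate ascent variational inference for log-concave measures via optimal transport,'' {\em Ann. Appl. Probab.}, vol.~36, pp.~2529--2558, 2026.

\bibitem{Bert89} D.~P.~Bertsekas and J.~N.~Tsitsiklis, {\em Parallel and Distributed Computation: Numerical Methods}. Prentice Hall, 1989.

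\bibitem{BPY} A.~Bhattacharya, D.~Pati and Y.~Yang, ``On the convergence of coordinate ascent variational inference,'' {\em Ann. Statist.}, vol.~53, pp.~929--962, 2025.

\bibitem{CCP} R.~Caprio, A.~Corenflos and S.~Power, ``Wasserstein contraction of coordinate ascent variational inference,'' arXiv:2605.30253, 2026.

\bibitem{FDZ} A.~Fasano, D.~Durante and G.~Zanella, ``Scalable and accurate variational Bayes for high-dimensional binary regression models,'' arXiv:1911.06743, 2019.

\bibitem{Grib11} R.~Gribonval, ``Should penalized least squares regression be interpreted as maximum a posteriori estimation?'' {\em IEEE Trans. Signal Process.}, vol.~59, pp.~2405--2410, 2011.

\bibitem{KTR} K.~D.~Koutroumbas, K.~E.~Themelis and A.~A.~Rontogiannis, ``On the efficient estimation of the mean of multivariate truncated normal distributions,'' version of 23 January 2014; arXiv:1307.0680, listed as ``Approximating the mean of a truncated normal distribution.''

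\bibitem{Lehm55} E.~L.~Lehmann, ``Ordered families of distributions,'' {\em Ann. Math. Statist.}, vol.~26, pp.~399--419, 1955.

\bibitem{Li} X.~Li, T.~Zhao, R.~Arora, H.~Liu and M.~Hong, ``On faster convergence of cyclic block coordinate descent-type methods for strongly convex minimization,'' arXiv:1607.02793, 2016.

\bibitem{Qiu} J.~Qiu, ``Sub-optimality of the naive mean field approximation for proportional high-dimensional linear regression,'' arXiv:2310.09931, 2023.

\bibitem{Reic49} E.~Reich, ``On the convergence of the classical iterative method of solving linear simultaneous equations,'' {\em Ann. Math. Statist.}, vol.~20, pp.~448--451, 1949.

\bibitem{Robe95} C.~P.~Robert, ``Simulation of truncated normal variables,'' {\em Statist. Comput.}, vol.~5, pp.~121--125, 1995.

\bibitem{Samp53} M.~R.~Sampford, ``Some inequalities on Mill's ratio and related functions,'' {\em Ann. Math. Statist.}, vol.~24, pp.~130--132, 1953.

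\bibitem{SunYe} R.~Sun and Y.~Ye, ``Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version,'' arXiv:1604.07130, 2016.

\bibitem{Tall61} G.~M.~Tallis, ``The moment generating function of the truncated multi-normal distribution,'' {\em J. Roy. Statist. Soc. Ser. B}, vol.~23, pp.~223--229, 1961.

\end{thebibliography}

\end{document}
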